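# THE EXCHANGE RATE OF INFORMATION BETWEEN COALITIONS IN FINITE GAME SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coalition watches a game in order to learn an opponent's strategy, while the strategies of the remaining players stay hidden. Let $N(t)$ be the largest number of stages of a second coalition's observations that it can reproduce exactly from $t$ stages of its own. Suppose that the sets of strategies and states are finite and that, given the strategies, the states are i.i.d. or form a homogeneous Markov chain started in a recurrent state. We show that $N(t)/t$ has a limit $R$, characterize $R$ by a variational problem in which $t$ does not occur, and prove that $N(t)=Rt+O(\sqrt{t\log t})$ when $R$ is finite. No positivity, identifiability or genericity is assumed. This determines the large-sample Blackwell exchange rate between any two finite mixtures of such processes. Examples show that $R$ need not be the least ratio of Rényi divergence rates, and that a correction of order $\sqrt t$ can be necessary.

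## 1. Introduction.

A player who learns an opponent's strategy can act on it, and what he learns depends on who shares information with him. Kai and Kanō [1] described this situation by a *game system*. Each player draws a strategy once, the strategies determine the law of a public sequence of states, and the members of a coalition disclose their strategies to one another. Using a lemma of Rényi [2], they gave conditions under which a coalition eventually obtains the total information on an outsider's strategy. They then asked which of two partners a player should choose, and compared the Shannon information of the two coalitions over three stages of some numerical models.

More Shannon information does not ensure a greater reward, so we compare the rewards themselves. Suppose that one coalition observes $t$ stages and another observes $n$ stages. By Blackwell's theorem [3], the first does at least as well in every decision problem about the opponent's strategy exactly when it can reproduce the second one's record by a randomization independent of that strategy. Let $N(t)$ be the largest such $n$. Our problem is to find the growth of $N(t)$.

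The answer is known for broad classes of observations that are i.i.d. given the parameter. For two parameter values and bounded likelihood ratios, Mu, Pomatto, Strack and Tamuz [4] proved that the rate is the least ratio of Rényi divergences. Farooq, Fritz, Haapasalo and Tomamichel [5] extended the comparison to finitely many values. Certain unequal supports are treated in [6], and general sample spaces in [7]. Vrana [8] extended it to sequences that behave approximately like powers, including Markov chains with positive transition probabilities. In all these results the comparison is decided by Rényi divergences or their rates.

In a game system the strategy of a bystander is drawn once and never averages out. The observations are therefore a mixture of processes, and the weights of the mixture matter. This effect is known for tests at a fixed level between mixed sources [9]. It is absent when the source is drawn afresh at each stage, as in [10]. We know of no earlier determination of the Blackwell rate for mixtures.

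We determine this rate for all game systems with finitely many strategies and states in which, given the strategies, the states are i.i.d. or form a homogeneous Markov chain started in a recurrent state. The answer combines the large deviations of the components with a condition saying that their weights can be balanced at every exponential order of magnitude.

In section 2 we show that inequalities between exponents yield an exact simulation, and compute the exponents in the independent and Markovian cases. In section 3 we prove the main result, Theorem 2. We then simplify it for coalitions that obtain the total information, and give two numerical models. In section 4 we return to the choice of a partner.

## 2. Information on the components of a game system.

Logarithms are natural. An *experiment* on a finite set $K$ is a finite family $G=(g(a))$ of nonzero vectors in $[0,1]^K$ with sum $\mathbf 1=(1,\dots,1)$. Here $g_k(a)$ is the probability of outcome $a$ under parameter $k$. We denote the number of outcomes by $|G|$. For $H=(h(b))$ we write $G\succeq H$ if some stochastic matrix $T$ satisfies
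$$h(b)=\sum_a T(b|a)\,g(a)\qquad\text{for all }b.$$

Let $\mathbb T^K$ consist of the points of $[0,\infty]^K$ with at least one finite coordinate. We use the distance $\|x-x'\|=\max_k|x_k-x'_k|$, where $|\infty-\infty|=0$. Thus points at finite distance have the same infinite coordinates. A scalar added to a vector is added to every coordinate, and inequalities between vectors are coordinatewise.

A set is *bounded* if its finite coordinates are bounded. Two sets are *within* $\Delta$ if every point of either is within $\Delta$ of a point of the other. We put $\ell(G)=\{-\log g(a)\}\subset\mathbb T^K$. We call $G$ *$\Delta$-close* to a set $Z$ if $|G|\le e^\Delta$ and $\ell(G)$ and $Z$ are within $\Delta$.

DEFINITION 1. For $X,Z\subset\mathbb T^K$ we write $X\rhd_\varepsilon Z$ if the following hold.

(C1) For every $z\in Z$ and every $k$ with $z_k<\infty$, some $x\in X$ satisfies
$$x_k\le z_k+\varepsilon,\qquad x_j-x_k\ge z_j-z_k-\varepsilon\quad\text{for all }j.$$

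(C2) For every $x\in X$, some $z\in Z$ satisfies $z\le x+\varepsilon$.

We omit $\varepsilon$ when it is zero. These relations compose, with the errors added. If $X$ and $Z$ are within $\varepsilon$, then $X\rhd_{2\varepsilon}Z$.

Put $X^+=\{x+s:x\in X,\ 0\le s<\infty\}$. For $\varepsilon=0$, condition (C1) says that some $x\in X^+$ has $x\ge z$ and $x_k=z_k$. This is a form of the membership test for tropical convex hulls [11].

LEMMA 1. *If $G\succeq H$ and $|G|,|H|\le e^\Delta$, then $\ell(G)\rhd_\Delta\ell(H)$.*

PROOF. We always have $T(b|a)g(a)\le h(b)$. If $h_k(b)>0$, some $a$ also satisfies $T(b|a)g_k(a)\ge e^{-\Delta}h_k(b)$. These two inequalities give (C1). For every $a$, some $b$ satisfies $T(b|a)\ge e^{-\Delta}$, which gives (C2). □

The converse rests on the next lemma. Inversion of a nearly diagonal matrix is also used in [5, Lemma 12]. Here we invert one such matrix for each outcome of $H$ and reconcile the solutions by a fixed point.

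LEMMA 2. *Let $m=|K|$. Suppose that $G$ has $m$ outcomes, called anchors, with linearly independent vectors, and that the following hold.*

(i) *Whenever $h_k(b)>0$, there is an outcome $a=a(b,k)$ with $g_k(a)>0$ and*
$$\frac{g_j(a)}{g_k(a)}\le\frac1{4m}\,\frac{h_j(b)}{h_k(b)}\qquad(j\ne k).$$
*Unless $a$ is an anchor, it also satisfies $h_k(b)\le g_k(a)/(m|H|)$.*

(ii) *For every non-anchor $a$ there is an outcome $b(a)$ with $g(a)\le h(b(a))/(2|G|)$.*

*Then $G\succeq H$.*

PROOF. Assign a number $u_a\in[0,1]$ to each non-anchor, and put
$$v(b)=h(b)-\sum_{a:\,b(a)=b}u_a\,g(a).$$
By (ii), $h(b)/2\le v(b)\le h(b)$. Consider the equation
$$v(b)=\sum_{k:\,h_k(b)>0}c_k(b)\,\frac{h_k(b)}{g_k(a(b,k))}\;g(a(b,k)).$$
If $h_j(b)=0$, the $j$-th coordinate of both sides vanishes. Divide each other coordinate by $h_j(b)$. We obtain $c+Bc=f$, where $f$ has entries in $[1/2,1]$ and $B$ has entries in $[0,1/(4m)]$. This system has a unique solution, with $\|c\|\le4/3$ and hence $\|Bc\|\le1/3$. It follows that $c\ge0$, and then that $c\le\mathbf 1$.

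By (i), for a non-anchor $a$ the number
$$u'_a=1-\sum_{(b,k):\,a(b,k)=a}c_k(b)\,\frac{h_k(b)}{g_k(a)}$$
lies in $[0,1]$. The affine map $u\mapsto u'$ has a fixed point by Brouwer's theorem. At this point put
$$T(b|a)=u_a1_{\{b(a)=b\}}+\sum_{k:\,a(b,k)=a}c_k(b)\,\frac{h_k(b)}{g_k(a)},$$
omitting the first term for anchors. Then $T\ge0$ and $\sum_aT(b|a)g(a)=h(b)$. Summation over $b$ gives
$$\sum_a\Big(\sum_bT(b|a)-1\Big)g(a)=0.$$
The coefficients of the non-anchors vanish by the choice of $u$. Those of the anchors then vanish by linear independence. Hence $T$ is stochastic. □

DEFINITION 2. A compact set $X\subset\mathbb T^K$ is a *spectrum* if it contains points $d^k$ $(k\in K)$ with $d^k_k=0<d^k_j$ for $j\ne k$, and there is $c\ge1$ such that the following hold whenever $x\in X$ and $x_k<\infty$.

(S1) We have $x\le d^k+c\sqrt{x_k}$. If $x_k\le1/c$, then $\|x-d^k\|\le c\sqrt{x_k}$.

(S2) For every $0<\eta<1$ there is a finite $\delta\ge0$ with $(1-\eta)x+\eta d^k-\delta\in X$.

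THEOREM 1. *For every spectrum $X$ there is a constant $C$ with the following property. Let $\Delta\ge1$ and $0<\sigma\le\tau-C\sqrt{\Delta\tau}$. If $G$ is $\Delta$-close to $\tau X$, $|H|\le e^\Delta$ and $\sigma X\rhd_\Delta\ell(H)$, then $G\succeq H$.*

PROOF. Put $m=|K|$, $\lambda=\sigma/\tau$ and $\alpha=(3\Delta+\log4m)/\tau$. Let $\beta$ be the least of $1$ and the numbers $d^k_j$, $j\ne k$. The hypothesis gives
$$1>1-\lambda\ge C'\sqrt\alpha,\tag{1}$$
where the choice of $C$ makes $C'$ as large as we please. In particular $\alpha$ is small. Constants in $O(\cdot)$ depend only on $X$. We merge some outcomes of $G$ and then apply Lemma 2.

*The anchors.* For each $a$ choose $x(a)\in X$ with $-\log g(a)$ within $\Delta$ of $\tau x(a)$. Let $A_k=\{a:x_k(a)\le\alpha\}$. The complement of $A_k$ has probability at most $e^{2\Delta-\tau\alpha}<1$ under $k$, so $A_k$ is nonempty. By (S1), $\|x(a)-d^k\|\le c\sqrt\alpha$ on $A_k$, so the sets $A_k$ are disjoint.

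Merge $A_k$ into one outcome $a_k$. The vector $-\log g(a_k)$, like each vector $-\log g(a)$ with $a\in A_k$, is within $O(\tau\sqrt\alpha)$ of $\tau d^k$. Hence, for $j\ne k$,
$$g_j(a_k)/g_k(a_k)\le e^{-\tau\beta/2}\le e^{-\tau\alpha}\le1/(4m).$$
The anchors $a_k$ therefore have independent vectors, by diagonal dominance. We also have the following property.

(∗) For every $x'\in X$, some outcome $a$ of the merged experiment has $-\log g(a)$ within $O(\tau\sqrt\alpha)$ of $\tau x'$. Unless $a$ is an anchor, this distance is at most $\Delta$.

*Condition* (i). Let $z=-\log h(b)$ and $z_k<\infty$. By (C1) there is $x\in X$ with
$$\sigma x_k\le z_k+\Delta,\qquad \sigma(x_j-x_k)\ge z_j-z_k-\Delta.\tag{2}$$
We shall find $x'\in X$ such that
$$x'_j-x'_k\ge\lambda(x_j-x_k)+(1-\lambda)\beta-c\sqrt\alpha\qquad(j\ne k).\tag{3}$$

If $\lambda x_k\le\alpha$, then (S1) gives $\lambda x_j\le\lambda d^k_j+c\sqrt\alpha$. Thus $x'=d^k$ satisfies (3), and we take $a=a_k$.

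If $\lambda x_k>\alpha$, let $x'$ be given by (S2) with $\eta=1-\lambda+\alpha/x_k$, and take $a$ from (∗). Then $x'_k\le\lambda x_k-\alpha$. When $d^k_j=\infty$ we have $x'_j=\infty$. Otherwise
$$x'_j-x'_k=\lambda(x_j-x_k)+(1-\lambda)d^k_j-\frac{\alpha}{x_k}\,(x_j-x_k-d^k_j).$$
The subtracted term is at most $c\alpha/\sqrt{x_k}\le c\sqrt\alpha$, so (3) holds again.

In both cases (1), (2) and (3) give, for $j\ne k$,
$$\log\frac{g_k(a)}{g_j(a)}\ge z_j-z_k-\Delta+\tau\big((1-\lambda)\beta-O(\sqrt\alpha)\big)\ge z_j-z_k+\log4m.$$
If $a$ is not an anchor, we are in the second case, and
$$-\log g_k(a)\le\sigma x_k-\tau\alpha+\Delta\le z_k-\Delta-\log4m.$$
This proves (i).

*Condition* (ii). Let $a$ be a non-anchor. All coordinates of $x=x(a)$ exceed $\alpha$. We claim that some $x'\in X$ satisfies $\lambda x'\le x-\alpha$.

If all coordinates are at least $(\beta/2c)^2$, then $x'=x$ will do, by (1). Otherwise let $x_k<(\beta/2c)^2$, and take $x'$ from (S2) with $\eta=\alpha/x_k$. Then $x'_k\le x_k-\alpha$. For $j\ne k$ with $x_j<\infty$, condition (S1) gives $x_j\ge\beta/2$ and $x'_j\le x_j+c\sqrt\alpha$. Thus
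$$\lambda x'_j\le x_j-(1-\lambda)\beta/2+c\sqrt\alpha\le x_j-\alpha,$$
and the claim follows. By (C2), some $b$ now satisfies
$$-\log h(b)\le\sigma x'+\Delta\le-\log g(a)+2\Delta-\tau\alpha=-\log g(a)-\Delta-\log4m.$$
This proves (ii). □

We apply the theorem to two kinds of processes on a finite state set. The parameter $k$ is now called a *regime*, and $P_t$ denotes the experiment on $K$ given by $t$ stages.

**A. The spectrum in the independent case.**

The regimes are distinct pairs $(s_k,p_k)$, consisting of a label and a distribution on the states. We observe the label and $t$ independent draws from $p_k$.

Let $s$ be a label, $U$ a set of states, and $\mu$ a distribution that vanishes outside $U$. Put
$$x_k(s,U,\mu)=\sum_i\mu(i)\log\frac{\mu(i)}{p_k(i)}$$
if $s=s_k$ and $p_k>0$ on $U$. Otherwise put $x_k(s,U,\mu)=\infty$. The set $U$ is needed because a single occurrence of a state can exclude a regime without changing the limiting frequencies.

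**B. The spectrum in the Markovian case.**

The regimes are distinct pairs $(s_k,p_k)$, where $s_k$ is the first state and $p_k$ is an irreducible transition matrix on a subset of the states containing $s_k$. We extend $p_k$ by zero and observe the first $t$ states.

Let $U$ be the set of transitions of a finite walk from $s$. Let $\mu$ be a distribution on pairs that vanishes outside $U$ and has equal marginals, denoted by $\mu(i)$. Put
$$x_k(s,U,\mu)=\sum_{i,i'}\mu(i,i')\log\frac{\mu(i,i')}{\mu(i)\,p_k(i,i')}$$
if $s=s_k$ and $p_k>0$ on $U$. Otherwise put $x_k(s,U,\mu)=\infty$.

In either case let $X$ be the set of points $x(s,U,\mu)$ that lie in $\mathbb T^K$.

LEMMA 3. *The set $X$ is a spectrum. There is an integer $c_0$ such that, for all large $t$, some experiment $G_t$ is $(c_0\log t)$-close to $tX$ and satisfies $P_t\succeq G_t\succeq P_{t-c_0}$.*

PROOF. A finite coordinate has the form $x_k=-\langle\mu,\log p_k\rangle-\mathcal H(\mu)$, where $\mathcal H$ is entropy in case A and conditional entropy in case B. This function is continuous and concave. There are finitely many pairs $(s,U)$, so $X$ is compact.

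Let $U_k$ be the support of $p_k$. Let $\mu_k$ be $p_k$ in case A and the stationary distribution of consecutive pairs in case B. Put $d^k=x(s_k,U_k,\mu_k)$. Then $d^k_k=0$, and $d^k_j>0$ for $j\ne k$ because the regimes are distinct.

Suppose that $x=x(s_k,U,\mu)$ has $x_k<\infty$. Then
$$\|\mu-\mu_k\|_1=O(\sqrt{x_k}).\tag{4}$$
In case A this is Pinsker's inequality. In case B that inequality puts $\mu$ within $\sqrt{2x_k}$ of the distribution $\mu(i)p_k(i,i')$. Hence the marginal $\nu$ of $\mu$ satisfies $\|\nu-\nu p_k\|_1\le\sqrt{2x_k}$. By irreducibility, the map $\nu\mapsto\nu-\nu p_k$ is injective on vectors of sum zero, and (4) follows.

If $d^k_j<\infty$, then $x_j<\infty$. Since $X$ is bounded, (4) gives
$$x_j-d^k_j=x_k+\langle\mu-\mu_k,\log(p_k/p_j)\rangle=O(\sqrt{x_k}).$$
If $x_k$ is small, (4) also forces $U=U_k$, so $x$ and $d^k$ have the same infinite coordinates. This proves (S1). By concavity of $\mathcal H$, the point $x(s_k,U_k,(1-\eta)\mu+\eta\mu_k)$ satisfies (S2).

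The *type* of a record consists of $s$ and the counts of states in case A, or of transitions in case B. It is a sufficient statistic with polynomially many values. In case A the number of records of a type is a multinomial coefficient. In case B, Whittle's formula [12] shows that this number, when nonzero, is
$$\prod_i\frac{\big(\sum_{i'}n(i,i')\big)!}{\prod_{i'}n(i,i')!}$$
up to a factor polynomial in $t$. Consequently, if the counts have support exactly $U$ and differ from $t\mu$ by $O(1)$, Stirling's formula gives
$$-\log\Pr\nolimits_k(\text{type})=t\,x_k(s,U,\mu)+O(\log t),\tag{5}$$
uniformly. The two sides are infinite together.

In case A, every type has such a triple $(s,U,\mu)$ and every triple has such a type. We let $G_t$ report the type.

In case B, a walk decomposes into cycles and a simple path, so every type of length $t-O(1)$ has such a triple. Conversely, given $(s,U,\mu)$, fix a walk from $s$ with transition set $U$. Write $\mu$ as a nonnegative combination of indicators of simple cycles in $U$. Multiply the coefficients by $t-c_1$, round down, and insert these numbers of cycles into the walk. For suitable constants $c_1$ and $c_0$, the resulting record has between $t-c_0$ and $t$ stages and satisfies (5). We let $G_t$ choose $t'$ uniformly from $t-c_0,\dots,t$ and report $t'$ together with the type of the first $t'$ stages. After enlarging the constant $c_0$ in the statement, this has the required properties. □

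## 3. The exchange rate in cooperative game systems.

Consider finitely many players with finite sets of strategies, drawn from any joint prior. Let $\theta\in\Theta$ be the opponent's strategy, or any function of the strategy profile. We omit values of probability zero. A coalition observes its members' strategies and the public states $S_1,\dots,S_t$.

**We assume throughout that the state set is finite and that, given the profile, the states are i.i.d. or form a homogeneous Markov chain whose first state is almost surely recurrent.**

In the independent case, a regime consists of the coalition's strategies, taken as the label, and the distribution of the states. In the Markovian case we attach the coalition's strategies to every state. A regime then consists of the first state and the transition matrix on its recurrent class. Equal regimes are identified.

Let $K$ be the set of regimes of positive probability, and let $w_k\in[0,1]^\Theta$ be given by $w_k(\theta)=\Pr(k\mid\theta)$. Then $w_k\ne0$ and $\sum_kw_k=\mathbf 1$. For an experiment $G$ on $K$, let $wG$ be the experiment on $\Theta$ with vectors $\sum_kg_k(a)w_k$. This operation preserves $\succeq$. The coalition's information on $\theta$ is the experiment
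$$E_t=wP_t.$$

Take a second coalition, in the same game or in another with the same $\Theta$. We write $L,u_l,Y,Q_n,H_n$ for its counterparts of $K,w_k,X,P_t,G_t$, and put $F_n=uQ_n$. Define
$$N(t)=\sup\{n\ge1:E_t\succeq F_n\},$$
with $\sup\emptyset=0$. The arguments below apply to arbitrary weights, and hence to any two finite mixtures of the processes in section 2.

Let $I$ be the disjoint union of $K$ and $L$. Subscripts $K$ and $L$ denote coordinate projections. Put
$$\mathcal C=\Big\{v\in[0,\infty)^I:\ \sum_{k\in K}v_kw_k=\sum_{l\in L}v_lu_l\Big\}.$$
An experiment $V$ on $I$ with vectors in $\mathcal C$ projects to experiments $V_K$ and $V_L$ with $wV_K=uV_L$.

DEFINITION 3. A family $\mathcal F$ of subsets of $I$ is *balanced* if there are vectors $v^B\in\mathcal C$ $(B\in\mathcal F)$ such that $v^B$ has support exactly $B$ and $\sum_Bv^B=\mathbf 1$. A set $Z\subset\mathbb T^I$ is *balanced* if its family of level sets
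$$\mathcal F_s(Z)=\big\{\{i:z_i\le s\}:z\in Z\big\}$$
is balanced for every $0\le s<\infty$.

The word is borrowed from Shapley's balanced collections [13]. Describing orders of magnitude in a cone by chains of supports is an idea from tropical geometry [14].

DEFINITION 4. For $0<r<\infty$, a *plan of rate $r$* is a bounded balanced set $Z\subset\mathbb T^I$ with
$$X\rhd Z_K,\qquad Z_L=rY.$$
Let $R\in[0,\infty]$ be the supremum of the rates of plans, with $R=0$ if there is none.

A point $z$ of a plan describes one type of reproduced record. It should have probability about $e^{-tz_l}$ in regime $l$ of the second coalition, and the first coalition produces it with probability about $e^{-tz_k}$ in regime $k$. The next lemma shows that balance is the condition under which these orders of magnitude can be completed to exact probabilities.

LEMMA 4. *There is a constant $c$, depending only on the weights, with the following properties.*

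(a) *If an experiment $V$ has its vectors in $\mathcal C$, then $\ell(V)$ is within $c+\log|V|$ of a finite balanced set.*

(b) *If $Z$ is balanced and its finite coordinates are at most $M$, some experiment with vectors in $\mathcal C$ is $c\log(M+2)$-close to $Z$.*

PROOF. (a) Fix finitely many nonzero generators $\rho^e$ of the polyhedral cone $\mathcal C$. Let $\Gamma^f$ be the vertices of the polytope
$$\Pi=\Big\{\Gamma\ge0:\sum_e\Gamma_e\rho^e=\mathbf 1\Big\}.$$
Express each $v(a)$ in the generators. The coefficients, summed over $a$, give a point $\sum_f\lambda_f\Gamma^f$ of $\Pi$, where $\lambda$ is a probability vector. Thus there are probability distributions $\pi_e$ on the outcomes with
$$v(a)=\sum_f\sum_e\lambda_f\,\pi_e(a)\,\Gamma^f_e\rho^e.\tag{6}$$
Put $\phi_f=\log(\max\lambda/\lambda_f)$, $\psi_e(a)=\log(\max\pi_e/\pi_e(a))$ and
$$z_i(a)=\min\{\phi_f+\psi_e(a):\Gamma^f_e\rho^e_i>0\}.$$
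The sum (6) has a bounded number of terms, and $\max\pi_e\ge1/|V|$. Hence $z(a)$ is within $c+\log|V|$ of $-\log v(a)$.

Fix $s\ge0$. In (6), replace $\lambda$ by the uniform distribution on $\{f:\phi_f\le s\}$. In each remaining term, replace $\pi_e$ by the uniform distribution on $\{a:\phi_f+\psi_e(a)\le s\}$. All these sets are nonempty. The new vectors lie in $\mathcal C$, sum to $\mathbf 1$, and have supports $\{i:z_i(a)\le s\}$. Adding those with equal supports shows that $\{z(a)\}$ is balanced.

(b) Round all finite coordinates up to integers. The resulting set $Z'$ has at most $(M+3)^{|I|}$ points. It is balanced, since $\mathcal F_s(Z')=\mathcal F_{\lfloor s\rfloor}(Z)$.

Fix vectors $v^B$ for each of the finitely many balanced families. Given $s$, divide each vector $v^B$ of $\mathcal F_s(Z')$ equally among the points of $Z'$ with level set $B$. Let $v^s(z)$ be the share of $z$, and put
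$$v(z)=\int_0^\infty e^{-s}v^s(z)\,ds.$$
These vectors lie in $\mathcal C$ and sum to $\mathbf 1$. If $\kappa$ is the least positive entry of the fixed vectors, then
$$\kappa\,e^{-z_i}/|Z'|\le v_i(z)\le e^{-z_i}.$$
This proves (b). □

THEOREM 2. *For any two coalitions satisfying the assumption of this section,*
$$\lim_{t\to\infty}\frac{N(t)}t=R.$$
*A compact plan exists at every finite rate $r\in(0,R]$. If $R<\infty$, then*
$$N(t)=Rt+O\big(\sqrt{t\log t}\big).$$

PROOF. Call a bounded balanced set $Z$ an *$\varepsilon$-plan of rate $r$* if $X\rhd_\varepsilon Z_K$ and $Z_L$ is within $\varepsilon$ of $rY$. Choose the constants $C$ of Theorem 1 and $c_0$ of Lemma 3 to serve for both coalitions. Let $n_0$ be such that $H_n$ exists for $n\ge n_0$.

*Step 1: a plan gives a simulation.* Let $Z$ be an $\varepsilon$-plan of rate $r$. We show that
$$N(t)\ge rt-C(r+\sqrt r)\sqrt{t(\varepsilon t+c'\log t)}-O(1),\tag{7}$$
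where $c'$ may depend on $Z$ and $r$.

Put $\Delta=\varepsilon t+c'\log t$ and $\sigma=t-C\sqrt{\Delta t}$. If $\sigma\le0$, then (7) is trivial. Otherwise Lemma 4(b) gives an experiment $V$, with vectors in $\mathcal C$, that is $O(\log t)$-close to $\sigma Z$. For large $c'$ we have $\sigma X\rhd_\Delta\ell(V_K)$, and Theorem 1 gives $G_t\succeq V_K$.

Next, $V_L$ is $\Delta$-close to $r\sigma Y$. Put $n=\lfloor r\sigma-C\sqrt{\Delta r\sigma}\rfloor$. If $n<n_0$, then (7) is again trivial. Otherwise $nY\rhd_\Delta\ell(H_n)$ and $|H_n|\le e^\Delta$, so a second use of Theorem 1 gives $V_L\succeq H_n$. Therefore
$$E_t\succeq wG_t\succeq wV_K=uV_L\succeq uH_n\succeq F_{n-c_0},$$
which proves (7).

*Step 2: a simulation gives a plan.* Fix $r_0<\infty$. Suppose that $t$ is large, $n_0\le n\le r_0t$ and $E_t\succeq F_n$. We construct a finite $\varepsilon$-plan of rate $n/t$, with $\varepsilon=O(\log t/t)$ and with finite coordinates at most $M$. The constants depend only on $r_0$ and the two coalitions.

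Since $wG_{t+c_0}\succeq uH_n$, there is a stochastic matrix $T$ for which the vectors
$$v(b)=\Big(\sum_aT(b|a)g(a),\ h(b)\Big)$$
lie in $\mathcal C$. They form an experiment $V$ with $G_{t+c_0}\succeq V_K$ and $V_L=H_n$. By Lemmas 1 and 3,
$$tX\rhd_{O(\log t)}\ell(V_K),$$
and $\ell(V_L)$ is within $O(\log t)$ of $nY$. Apply Lemma 4(a) and divide the resulting set by $t$. This gives a finite $\varepsilon$-plan $Z$.

Take a constant $M$ bounding the finite coordinates of $Z_L$, and replace every finite coordinate of $Z$ exceeding $M$ by $M$. The new level families are among the old ones, so balance is preserved. So are (C2), and (C1) at coordinates with $z_k\le M$.

Suppose that $M<z_k<\infty$. The point $x$ previously supplied by (C1) has $x_k<\infty$, and has $x_j=\infty$ whenever $z_j=\infty$. By (S1), $d^k_j=\infty$ for these $j$. Hence $d^k$ satisfies (C1) for the truncated point. This completes the construction.

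*Step 3: passage to the limit.* Let $r$ be finite, with $0<r\le\limsup N(t)/t$. Step 2 gives $\varepsilon_\nu$-plans $Z^\nu$, with $\varepsilon_\nu\to0$ and rates tending to $r$, in the compact space $([0,M]\cup\{\infty\})^I$. Pass to a subsequence such that $Z^\nu$ is within $\delta_\nu\to0$ of a compact set $Z$. By compactness, $X\rhd Z_K$ and $Z_L=rY$.

To prove balance, fix $s$ and put $\mathcal F=\mathcal F_s(Z)$ and $\mathcal F^\nu=\mathcal F_{s+\delta_\nu}(Z^\nu)$. For each $B\in\mathcal F$, choose a point of $Z$ with level set $B$. Approximating these finitely many points shows that $\mathcal F\subset\mathcal F^\nu$ for large $\nu$. Also, if a set $B'$ belongs to infinitely many $\mathcal F^\nu$, a limit of corresponding points shows that $B'$ is contained in a member of $\mathcal F$.

Thus for large $\nu$ the balanced family $\mathcal F^\nu$ contains $\mathcal F$, and each of its other members is contained in a member of $\mathcal F$. Add the vector of each such member to that of a member of $\mathcal F$ containing it. This shows that $\mathcal F$ is balanced, so $Z$ is a compact plan of rate $r$.

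It follows that $\limsup N(t)/t\le R$. Inequality (7) with $\varepsilon=0$ gives $\liminf N(t)/t\ge R$. The first two assertions are proved.

*Step 4: the error term.* Let $R<\infty$. The lower bound is trivial if $R=0$. Otherwise it is (7) for a plan of rate $R$.

For the upper bound we may suppose that $n_0\le N(t)\le(R+1)t$. Step 2 gives an $\varepsilon$-plan of rate $N(t)/t$ with $\varepsilon=O(\log t/t)$. Keep this plan fixed, apply (7) at stage $t'$, divide by $t'$, and let $t'\to\infty$. We obtain $R\ge N(t)/t-O(\sqrt{\log t/t})$. □

We now suppose that both coalitions obtain the total information on $\theta$, in the sense of [1]. The infinite record determines the regime almost surely and is independent of $\theta$ given the regime. So the supposition means that each regime belongs to just one value of $\theta$.

Write $K_\theta$ and $L_\theta$ for the regimes belonging to $\theta$, and $k\sim l$ when $k$ and $l$ belong to the same value. We now regard $w_k$ and $u_l$ as positive numbers. A *coupling* is a nonnegative array $(\Gamma_{kl})_{k\sim l}$ with row sums $w_k$ and column sums $u_l$.

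An array $(\gamma_{kl})_{k\sim l}$ with entries in $[0,\infty]$ is *admissible* if, for every finite $s\ge0$, the set $\{(k,l):\gamma_{kl}\le s\}$ is exactly the support of a coupling. Given $\gamma$, we say that $x\in X^+$ *fits* $y\in rY$ if for every $k$ there is $l\sim k$ with
$$\max(\gamma_{kl},y_l)\le x_k.\tag{8}$$
The search for a set $Z$ then reduces to a search for the finitely many numbers $\gamma_{kl}$.

THEOREM 3. *Suppose that both coalitions obtain the total information, and let $0<r<\infty$. Then $r\le R$ if and only if some admissible $\gamma$ has the following properties.*

(a) *Every $x\in X$ fits some $y\in rY$.*

(b) *If $y\in rY$ and $y_l<\infty$, there are $x\in X^+$ fitting $y$ and $k\sim l$ with $\max(\gamma_{kl},x_k)\le y_l$.*

(c) *If $\gamma_{kl}<\infty$, there are $x\in X^+$ and $y\in rY$ such that $x$ fits $y$ and $\max(x_k,y_l)\le\gamma_{kl}$.*

PROOF. Let $Z$ be a compact plan of rate $r$, and put $\gamma_{kl}=\min_{z\in Z}\max(z_k,z_l)$. For $B\in\mathcal F_s(Z)$, the measures $(v^B_kw_k)_{k\in K_\theta}$ and $(v^B_lu_l)_{l\in L_\theta}$ have equal mass. When it is positive, take their product divided by that mass. Summing over $B$ and $\theta$ gives a coupling with support $\{\gamma_{kl}\le s\}$. Hence $\gamma$ is admissible.

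Equality of the masses also shows that a level set meets $K_\theta$ exactly when it meets $L_\theta$. Take $z\in Z$ and $y=z_L$. The level $z_k$, when finite, supplies $l\sim k$ with $\max(\gamma_{kl},y_l)\le z_k$. So every $x\in X^+$ with $x\ge z_K$ fits $y$, and (a) follows from (C2). Likewise, a finite level $y_l$ supplies $k\sim l$ with $\max(\gamma_{kl},z_k)\le y_l$, and (C1) gives (b). Applying (C1) at a point attaining $\gamma_{kl}$ gives (c).

Conversely, let $\gamma$ satisfy (a)–(c). For $y\in rY$ put
$$\zeta_k(y)=\min\{x_k:x\in X^+\text{ fits }y\}.$$
The set is nonempty by (b). Shifts larger than all finite $\gamma_{kl}$ and $y_l$ are unnecessary. The minimum is therefore attained, and $Z=\{(\zeta(y),y):y\in rY\}$ is bounded. The minimizers give (C1), and (a) gives (C2).

Fix $s$ and a coupling $\Gamma$ with support $\{\gamma_{kl}\le s\}$. To each pair in this support assign the vector with entries $\Gamma_{kl}/w_k$ at $k$, $\Gamma_{kl}/u_l$ at $l$, and zero elsewhere. These vectors lie in $\mathcal C$ and sum to $\mathbf 1$. Divide each equally among the members of $\mathcal F_s(Z)$ containing $k$ and $l$; there is at least one by (c). By (8) and (b), each element of a member $B$ belongs to a pair of the support lying in $B$. So $B$ receives a vector with support exactly $B$. Hence $Z$ is a plan. □

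For $x\in\mathbb T^K$ define $\bar x\in\mathbb T^\Theta$ by $\bar x_\theta=\min_{k\in K_\theta}x_k$, and similarly on $\mathbb T^L$. Thus $\bar d^k_\theta$ is the least relative entropy rate from regime $k$ to a regime belonging to $\theta$. We say that there is a *tie* if, for some $\theta$, a nonempty proper subset of $K_\theta$ has the same weight as a subset of $L_\theta$.

COROLLARY. *Suppose that both coalitions obtain the total information and there is no tie. For $0<r<\infty$, we have $r\le R$ if and only if $\bar X\rhd r\bar Y$ and some coupling is concentrated on the pairs with $\bar d^k\ge r\bar d^l$.*

PROOF. If $x$ fits $y$, then $\bar x\ge\bar y$. So (a) gives (C2) for $\bar X$ and $r\bar Y$, and (b), applied where $y_l=\bar y_\theta$, gives (C1). If $\gamma_{kl}=0$, the points in (c) are $d^k$ and $rd^l$ by (S1). This proves necessity.

For sufficiency put
$$\gamma_{kl}=\min\{\max(x_k,y_l):x\in X^+,\ y\in rY,\ \bar x\ge\bar y\}.$$
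If $\bar x\ge\bar y$, then $x$ fits $y$: for $k\in K_\theta$, choose $l\in L_\theta$ with $y_l=\bar y_\theta$. Now (c) holds by definition, and (a) and (b) follow from (C2) and (C1).

The set $\{\gamma_{kl}=0\}$ contains the support of the given coupling. Since there is no tie, that support is a connected bipartite graph on each $K_\theta\cup L_\theta$. Any further pair closes a cycle. Alternately adding and subtracting a small amount around the cycle adds that pair to the support. Hence every larger set of pairs is the support of a coupling, and $\gamma$ is admissible. □

We illustrate these results in a four-person game. Player 4's strategy $\theta$ is a fair bit. Player $i=2,3$ independently chooses a fair bit $m_i$ and a noise level $e_i$, where
$$e_2=\begin{cases}1/4&\text{with probability }p,\\0&\text{otherwise,}\end{cases}\qquad e_3=\begin{cases}0.45&\text{with probability }q,\\e^*&\text{otherwise,}\end{cases}$$
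and $0<p,q<1$. At each stage his state is $\theta+m_i \pmod 2$, flipped independently with probability $e_i$. Player 1 has one strategy, and players 1 and 4 have constant states.

We compare coalition $\{1,2\}$ with coalition $\{1,3\}$. Each can remove its own bit $m_i$ and learns nothing from the bystander's states. We may therefore replace coalition $\{1,i\}$ by the equivalent mixture that reveals $e_i$ and noisy copies of $\theta$.

Put $D_e=(1-2e)\log\frac{1-e}{e}$, with $D_0=\infty$. A pair of noise levels is allowed in the Corollary exactly when $D_{e_2}\ge rD_{e_3}$. Moreover,
$$\bar X\rhd r\bar Y\qquad\text{for }0<r\le7.\tag{9}$$
Indeed, (C1) follows from $(0,\infty),(\infty,0)\in\bar X$. Every point of $\bar X$ has a coordinate at least $\frac12\log\frac43>7D_{0.45}$. It therefore dominates $r(0,D_{0.45})$ or $r(D_{0.45},0)$, which gives (C2).

EXAMPLE 1. Let $e^*=0.01$, $p=0.8$ and $q=0.1$. There is no tie, and every coupling charges the pair $(1/4,\,0.01)$. By the Corollary and (9),
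$$R=D_{1/4}/D_{0.01}\approx0.122.$$
Yet the Rényi divergence rate of every positive order is strictly greater with player 2. For orders below 1, the two rates are those of the noise levels $1/4$ and $0.45$. For orders at least 1, only the first rate is infinite. Thus the formula of [4] fails for mixtures. If we interchange $p$ and $q$, the Corollary gives $R\ge7$.

The Shannon information is greater with player 3 at the first stage, where the missing information is $0.172$ bits against $0.649$ bits. It is greater with player 2 at all late stages, since the missing information decays at the Chernoff rate $0.144$ with player 2 and $0.005$ with player 3. Both limits equal $H(\theta)$, so this model lies outside the four cases listed in [1].

The same model tests the error term. Strassen's expansion [15] states that, for $t$ i.i.d. observations on a finite set and a fixed level $a\in(0,1)$, the least error of the second kind is
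$$\exp\big(-tD-\sqrt{tW}\,\Phi^{-1}(a)+O(\log t)\big).$$
Here $D<\infty$ and $W>0$ are the mean and variance of the log-likelihood ratio under the null hypothesis, and $\Phi$ is the standard normal distribution function. At noise level $e$ the variance is $W_e=4e(1-e)\log^2\frac{1-e}{e}$.

Test $\theta=0$ at level $0.16$. Given $e_2=1/4$, the first coalition's test has level at most $1/5$. The second coalition may reject whenever $e_3=0.45$ and use level $1/15$ otherwise. Hence $n=N(t)$ satisfies
$$nD_{0.01}+\sqrt{nW_{0.01}}\,\Phi^{-1}(1/15)\le tD_{1/4}+\sqrt{tW_{1/4}}\,\Phi^{-1}(1/5)+O(\log t).$$
Since $n/t\to R$, this gives $N(t)\le Rt-0.07\sqrt t$ for large $t$. The error term in Theorem 2 is thus best possible up to the factor $\sqrt{\log t}$.

EXAMPLE 2. Let $e^*=0$ and $p+q\ne1$. The Corollary gives $R=0$ if $p>q$, and $R\ge7$ if $p<q$.

If $p=q$, the two conditions of the Corollary still hold at $r=7$, but there is a tie. The noiseless regimes contribute equally to the optimal reward of both coalitions. So $E_t\succeq F_n$ holds exactly when $t$ observations at noise level $1/4$ dominate $n$ observations at noise level $0.45$. Randomization cannot increase the largest likelihood ratio, and therefore
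$$1\le R\le\frac{\log3}{\log(11/9)}<5.5.$$
The rate at the tie differs from the rates on both sides. In particular, the Corollary cannot replace Theorem 3.

## 4. Discussion.

Theorem 2 gives a rule for choosing a partner in the finite systems of section 3. Let $R$ be the rate from coalition $\{1,2\}$ to coalition $\{1,3\}$.

(1) If $R>1$, then from some stage on player 2 is at least as good a partner in every decision problem about $\theta$. He then also gives at least as much Shannon information.

(2) If $R<1$, then at every late stage there is a decision problem in which player 3 is strictly better. If the reverse rate is also below 1, the choice must depend on the rewards.

(3) If $R=1$, then $O(\sqrt{t\log t})$ additional stages with player 2 make up for any advantage of player 3. The theorem does not decide dominance at equal numbers of stages in this case.

Once its support is fixed, the prior affects $R$ only through the finite list of balanced families. Thus, for fixed laws of the states, $R$ takes only finitely many values as the prior varies. Ties cannot be dismissed as exceptional. When distinct profiles give distinct laws, two coalitions in the same independent game have identical lists of weights.

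Our results do not cover transient initial states, time-dependent transition laws, or the normal and denumerable state spaces also considered in [1]. The proof of Theorem 2 uses the processes only through Lemma 3 and the fact that a longer record contains a shorter one. It therefore applies to any other class of observations for which that lemma can be established.

## References

[1] Y. KAI and S. KANŌ, "An information theory of game systems", Research Institute of Fundamental Information Science, Kyushu University (received 1980).

[2] A. RÉNYI, "On the amount of information concerning an unknown parameter in a sequence of observations", *Publ. Math. Inst. Hungar. Acad. Sci.*, **9** (1964) 617–624.

[3] D. BLACKWELL, "Equivalent comparisons of experiments", *Ann. Math. Statist.*, **24** (1953) 265–272.

[4] X. MU, L. POMATTO, P. STRACK and O. TAMUZ, "From Blackwell dominance in large samples to Rényi divergences and back again", *Econometrica*, **89** (2021) 475–506.

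[5] M. U. FAROOQ, T. FRITZ, E. HAAPASALO and M. TOMAMICHEL, "Matrix majorization in large samples", arXiv:2301.07353.

[6] F. VERHAGEN, M. TOMAMICHEL and E. HAAPASALO, "Matrix majorization in large samples with varying support restrictions", arXiv:2407.16581.

[7] E. HAAPASALO, "Multivariate majorization of continuous statistical experiments", arXiv:2606.31296.

[8] P. VRANA, "Asymptotic completions of preordered semirings", arXiv:2609.31021.

[9] T. S. HAN and R. NOMURA, "First- and second-order hypothesis testing for mixed memoryless sources", *Entropy*, **20** (2018) 174.

[10] N. IMMORLICA, B. LUCIER, Y. MUKHIN, C. THOMAS and R. XU, "Learning from a mixture of information sources", arXiv:2609.33214.

[11] M. DEVELIN and B. STURMFELS, "Tropical convexity", *Doc. Math.*, **9** (2004) 1–27.

[12] P. WHITTLE, "Some distribution and moment formulae for the Markov chain", *J. Roy. Statist. Soc. B*, **17** (1955) 235–242.

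[13] L. S. SHAPLEY, "On balanced sets and cores", *Naval Res. Logist. Quart.*, **14** (1967) 453–460.

[14] F. ARDILA, C. KLIVANS and L. WILLIAMS, "The positive Bergman complex of an oriented matroid", *European J. Combin.*, **27** (2006) 577–591.

[15] V. STRASSEN, "Asymptotische Abschätzungen in Shannons Informationstheorie", *Trans. Third Prague Conf. on Information Theory* (1962) 689–723.
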